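# Exact controllability of the Fisher–Stefan system to invading trajectories: a global criterion under the positivity constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the one-dimensional Fisher–Stefan system with a flux control at the fixed end, under the constraint that the density stays nonnegative. The targets are invading trajectories, whose control is eventually switched off and whose front tends to infinity, necessarily at the semi-wave speed $c$. The control time is free and no smallness is assumed. For every Stefan coefficient $\mu>0$, a state can be steered exactly to such a target if and only if a control of finite duration can make the distance between the two fronts $o(e^{-ct})$. We then find a threshold $\mu_1>3/4$. For $\mu<\mu_1$, exact controllability is decided by one number: the asymptotic position of the target front must lie in an open interval determined by the initial state. For every $\mu>\mu_1$, this scalar criterion is false. The main tool is an observability inequality, with a constant uniform in time, for an observation region that recedes from the front.

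## 1 Introduction and main results

In normalized units, a population that diffuses and grows logistically obeys the **Fisher–KPP** equation $\varrho_t-\varrho_{xx}=\varrho(1-\varrho)$. Du and Lin [7] posed this equation on a habitat $(0,L(t))$ whose edge moves by Stefan's law. Adding a flux $u$ at the fixed end gives the controlled **Fisher–Stefan** system

$$
\begin{cases}
\varrho_t-\varrho_{xx}=\varrho(1-\varrho), & 0<x<L(t),\ t>0,\\
\varrho_x(0,t)=u(t),\quad \varrho(L(t),t)=0, & t>0,\\
L'(t)=-\mu\varrho_x(L(t),t), & t>0,\\
L(0)=L_0,\quad \varrho(\cdot,0)=\varrho_0,
\end{cases}\tag{1}
$$

where $\mu>0$. When $u=0$, either $L\le\pi/2$ for all times and $\varrho\to0$ uniformly, or $L(t)\to\infty$ [7]. The second case is governed by the *semi-wave*, the unique pair $(c,\phi)$ such that

$$
\phi''-c\phi'+\phi(1-\phi)=0,\ \ \phi>0\ \text{ in }(0,\infty),\qquad \phi(0)=0,\quad \mu\phi'(0)=c,\quad \phi(\infty)=1. \tag{2}
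$$

Indeed, Du, Matsuzawa and Zhou [9] proved that there is then a number $X$, which we call the *shift*, with

$$
L(t)-ct\to X,\qquad L'(t)\to c,\qquad \sup_{0\le x\le L(t)}|\varrho(x,t)-\phi(L(t)-x)|\to0. \tag{3}
$$

The stability of the semi-wave is also studied in [4].

Several controllability results are available for such free boundary problems. Local null controllability of the temperature in a Stefan problem is proved in [11]. Bárcena-Petisco, Fernández-Cara and Souza [2] obtained local exact controllability to trajectories, front included, for the one-phase Stefan problem. Boutaayamou, Et-tahri, Maniar and Periago [3] proved the corresponding theorem for (1), and their paper is our starting point. These results concern a small neighbourhood of the target. In [3], nonnegativity of the density is imposed only in the numerical experiments, through a penalty. Transfers between steady states of Stefan problems have been constructed by flatness in [6, 10].

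On a fixed domain, global results under sign constraints are known [17, 18]. For dissipative equations, one waits until the solution is close to the target and then applies a local theorem [17]. This does not settle the question for an invasion. While one waits, the front moves away from the control, and the local theorem has to be applied on longer and longer intervals.

In this paper we give a necessary and sufficient condition for steering an arbitrary state exactly to a given invasion with nonnegative density. To our knowledge, no global criterion of this kind was known.

### 1.1 Main results and reformulation of the problem

**Definition 1.** A *state* is a pair $(\varrho_0,L_0)$ with $L_0>0$, $\varrho_0\in C^2([0,L_0])$, $\varrho_0>0$ on $[0,L_0)$ and $\varrho_0(L_0)=0$.

A solution of (1) on $[0,\infty)$ issued from a state is *admissible* if $\varrho\ge0$ and $(\varrho,L,u)\in H^{2,1}\times H^1\times H^{1/4}$ on bounded time intervals. This is the regularity class of [3], and no bound on $u$ is imposed.

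An *invasion* is an admissible solution such that $u(t)=0$ for large $t$ and $L(t)\to\infty$. A state *can be steered* to the invasion $(\bar\varrho,\bar L)$ if some admissible solution issued from it satisfies $L(T)=\bar L(T)$ and $\varrho(\cdot,T)=\bar\varrho(\cdot,T)$ at some time $T$. We then continue it by the target for $t\ge T$.

**Theorem 1.** *Let $\mu>0$, and let $(\varrho^0,L^0)$ and $(\bar\varrho,\bar L)$ be invasions.*

*(i) Suppose that $L^0(t)-\bar L(t)=o(e^{-ct})$, and let $\varepsilon>0$. For every sufficiently large $T_0$ there are $T>T_0$ and an admissible solution equal to $(\varrho^0,L^0)$ for $t\le T_0$ and to $(\bar\varrho,\bar L)$ for $t\ge T$. For $T_0<t<T$ it satisfies $|u|\le\varepsilon$ and $\varrho>0$ on $[0,L(t))$.*

*(ii) Suppose that $e^{ct}(L^0(t)-\bar L(t))$ is unbounded. For every sufficiently large $T_0$, no admissible solution equal to $(\varrho^0,L^0)$ for $t\le T_0$ reaches $(\bar\varrho,\bar L)$ at a time $T\ge T_0$.*

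*In particular, a state can be steered to $(\bar\varrho,\bar L)$ if and only if some invasion issued from it satisfies $L(t)-\bar L(t)=o(e^{-ct})$.*

The rate has a simple interpretation. Behind the front $\varrho\approx1$, so a signal sent from $x=0$ is damped like $e^{-x}$, and the front is at $x\approx ct$.

The next theorem tells when the criterion reduces to one number. Set $X=-\infty$ for a solution whose control is eventually zero and whose front stays bounded. Given a state and $S>0$, let $X_S^\pm$ be the shift obtained by imposing $\varrho(0,t)=(\varrho_0(0)\pm St)_+$ for $t\le S$ and $u=0$ afterwards. By Proposition 9 below, the limits

$$
X_\pm:=\lim_{S\to\infty}X_S^\pm \tag{4}
$$

exist and satisfy $-\infty\le X_-<X_+<\infty$.

**Theorem 2.** *There is $\mu_1\in(3/4,\infty)$ with the following properties.*

*(i) If $\mu<\mu_1$, a state can be steered to an invasion with shift $\bar X$ if and only if*
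$$X_-<\bar X<X_+.$$

*(ii) If $\mu>\mu_1$, there are a state and an invasion with $X_-<\bar X<X_+$ such that the state cannot be steered to the invasion. The uncontrolled solution issued from this state even has shift exactly $\bar X$.*

**Corollary 3.** *Let $\mu<\mu_1$. For every state and every invasion $(\bar\varrho,\bar L)$, there are times $T,\bar T$ and an admissible solution issued from the state with $L(T)=\bar L(\bar T)$ and $\varrho(\cdot,T)=\bar\varrho(\cdot,\bar T)$.*

**Remark 1.** The value $\mu=1/2$ used in the experiments of [3] is below $\mu_1$. At $\mu=\mu_1$, the second eigenvalue of the linearization at the semi-wave equals $c$. Cases (i) and (ii) of Theorem 1 are exhaustive unless $c$ is an eigenvalue of this operator (Proposition 7).

We work in the frame of the front. The function $U(y,t)=\varrho(L(t)-y,t)$ satisfies

$$
U_t-U_{yy}+L'U_y=U(1-U),\qquad U(0,t)=0,\qquad L'=\mu U_y(0,t). \tag{5}
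$$

Conversely, a solution of (5) on a region containing $\{0\le y\le L(t)\}$ gives a solution of (1) with $u(t)=-U_y(L(t),t)$. As in [2, 3], we enlarge the domain and use a fictitious distributed control. Here it acts on $\{y>\ell(t)\}$, where throughout the paper
$$\ell(t)=\ell_0+ct$$
for a constant $\ell_0$. Once the control of an invasion is off, we extend $\varrho$ evenly in $x$. Then $U$ is defined on $0\le y\le\ell(t)$ for large $t$.

**Remark 2.** Besides (3), we use the following known facts.

- The profile satisfies $\phi'>0$ on $[0,\infty)$, and $1-\phi$ decays exponentially with all its derivatives. The map $\mu\mapsto c$ is an increasing bijection from $(0,\infty)$ onto $(0,2)$. The profile is continuous and decreasing with respect to $c$ [5, 8].
- For an invasion and small $\epsilon>0$, the quantity $\sup_{|x|\le(c-\epsilon)t}|\varrho-1|$ decays exponentially [8, Theorem 1.9].
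- The comparison principle holds for the density and the front. A bound on $\varrho$ near the front and on the $C^2$ norm of the initial datum gives a bound on $L'$ [8, Section 2].

We also use the classical theory of one-phase problems, as developed in [7, 8]. There is a unique global solution, depending continuously on the data, when $u=0$ or when a compatible nonnegative trace $\varrho(0,\cdot)\in H^{3/4}_{\rm loc}$ is prescribed. By Schauder estimates, all derivatives of an invasion are bounded for large $t$.

We fix a smooth function $\eta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$.

**Structure of this paper.** Section 2 treats the linearized system. It identifies $\mu_1$ and proves a null controllability result with uniform cost. Section 3 treats the nonlinear system and proves the results above. Section 4 contains concluding remarks.

## 2 Study of the linearized system

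### 2.1 Linearization

The linearization of (5) at $(\phi,ct)$ is
$$
z_t-z_{yy}+cz_y-(1-2\phi)z+k'\phi'=0,\qquad z(0,t)=0,\qquad k'=\mu z_y(0,t).
$$
We encode $(z,k)$ in the single function

$$
w=e^{-cy/2}(z+k\phi'),\qquad\text{so that}\qquad w(0,t)=ck(t)/\mu . \tag{6}
$$

We identify $w$ with the pair $(w,w(0))$. Since $\phi''(0)=c\phi'(0)$, the system becomes $w'+Aw=0$, where

$$
Aw=\Big(-w_{yy}+Vw,\ -cw_y(0)+\tfrac{c^2}2w(0)\Big),\qquad V=\Sigma-2(1-\phi),\qquad \Sigma=1+\tfrac{c^2}4 . \tag{7}
$$

We use exponential weights, as is customary for travelling waves [15, 20]. For $\nu\in\mathbb R$, let $L^2_\nu$ and $H^m_\nu$ consist of the functions $w$ with $e^{\nu y}w$ in $L^2(0,\infty)$ and $H^m(0,\infty)$, respectively. Let $\mathcal H_\nu=L^2_\nu\times\mathbb R$, with norm $\|\cdot\|_\nu$, complexified when needed. Put
$$
\langle w,\psi\rangle=\int_0^\infty w\psi\,dy+\frac{w(0)\psi(0)}c,\qquad \mathbb E_\nu(J)=L^2(J;H^2_\nu)\cap H^1(J;\mathcal H_\nu),\qquad \kappa(s)=\operatorname{Re}\sqrt{\Sigma-s}\ge0 .
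$$
The space $\mathbb E_\nu(J)$ embeds in $L^\infty(J;H^1_\nu)$, uniformly for $|J|\ge1$.

**Lemma 1.** *(a) The operator $A$ is self-adjoint in $\mathcal H_0$, with essential spectrum $[\Sigma,\infty)$. Its eigenvalues $0=\sigma_1<\sigma_2<\cdots$ below $\Sigma$ are simple. The normalized eigenfunctions satisfy $e_j(0)\ne0$ and $e_j=O(e^{-\kappa(\sigma_j)y})$, and $e_1$ is a multiple of $e^{-cy/2}\phi'$.*

*(b) In $\mathcal H_\nu$, with domain $H^2_\nu$, the operator $A$ is sectorial. Its spectrum is contained in $\{\kappa(s)\le|\nu|\}\cup\{\sigma_j\}$.*

*(c) If $\kappa(s)<\nu$, then $\partial_y^2-V+s:H^2_\nu\to L^2_\nu$ is an isomorphism. No boundary condition is imposed here.*

*Proof.* Since $V-\Sigma$ decays exponentially, the equation $\psi''=(V-s)\psi$ has a basis of solutions asymptotic to $e^{\pm\sqrt{\Sigma-s}\,y}$, or to $1$ and $y$ when $s=\Sigma$.

(a) The operator is associated with the form $\int(\psi'^2+V\psi^2)+\frac c2\psi(0)^2$ on $H^1(0,\infty)$. Weyl's theorem gives the essential spectrum. The function $e^{-cy/2}\phi'$ is a positive element of the kernel, so $0$ is the lowest eigenvalue. Simplicity and decay follow from the basis above. If $e_j(0)=0$, the boundary equation gives $e_j'(0)=0$, which is impossible.

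(b) Conjugation by $e^{\nu y}$ adds to $A$ an operator bounded from $H^1$ to $\mathcal H_0$, which preserves sectoriality. Suppose that $\kappa(s)>|\nu|$ and that $s$ is not an eigenvalue. The Green function is $O(e^{-\kappa(s)|y-y'|})$, so it acts boundedly on $\mathcal H_\nu$. An element of the kernel in $\mathcal H_\nu$ is a multiple of the decaying solution, hence is zero.

(c) If $V$ is replaced by $\Sigma$, the inverse is
$$f\mapsto\int_y^\infty\frac{\sinh(\sqrt{\Sigma-s}\,(y'-y))}{\sqrt{\Sigma-s}}f(y')\,dy' .$$
Multiplication by $V-\Sigma$ is compact from $H^2_\nu$ to $L^2_\nu$, so the operator has index zero. It is injective, because no nonzero homogeneous solution lies in $L^2_\nu$. ∎

Since $c=\Sigma-(1-c/2)^2<\Sigma$, there is $a_0\in(0,1-c/2)$ such that $A$ has no eigenvalue in $(c,\Sigma-a_0^2]$. From now on,

$$
a_0<a<1-\tfrac c2,\qquad \beta=a+\tfrac c2,\qquad\text{so that}\qquad c\beta<c<\Sigma-a^2 . \tag{8}
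$$

For $\gamma<\Sigma-a^2$, the projection $\Pi_\gamma w=\sum_{\sigma_j<\gamma}\langle w,e_j\rangle e_j$ is bounded on $\mathcal H_{-a}$.

**Lemma 2.** *Let $\gamma<\Sigma-a^2$ not be an eigenvalue. Let $w$ belong to $\mathbb E_{-a}$ on bounded subintervals of $(t_0,\infty)$, and put $G=w'+Aw$. For $J=(t_0,t_1)$ with $t_1\le\infty$,*

$$
\|e^{\gamma t}(1-\Pi_\gamma)w\|_{\mathbb E_{-a}(J)}\le C\Big(e^{\gamma t_0}\|(1-\Pi_\gamma)w(t_0)\|_{H^1_{-a}}+\|e^{\gamma t}G\|_{L^2(J;\mathcal H_{-a})}\Big), \tag{9}
$$

*with $C$ independent of $J$. Suppose that $t_1=\infty$ and that the right side is finite. Then there are numbers $B_j$ such that (9) also holds with $w-\sum_{\sigma_j<\gamma}B_je^{-\sigma_jt}e_j$ in place of $(1-\Pi_\gamma)w$ on the left. If $w$ vanishes for large $t$, all the $B_j$ are zero.*

*Proof.* By Lemma 1(b), $\gamma-A$ generates an exponentially stable analytic semigroup on $\ker\Pi_\gamma$. Hence (9) is maximal regularity in a Hilbert space [19]. For $\sigma_j<\gamma$, write
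$$\langle w(t),e_j\rangle=B_je^{-\sigma_jt}-\int_t^\infty e^{\sigma_j(s-t)}\langle G(s),e_j\rangle\,ds$$
and apply Young's inequality. ∎

The eigenvalues in $[0,c]$ are the only possible sources of obstruction, so we now count them.

**Proposition 4.** *There is $\mu_1\in(3/4,\infty)$ such that $0$ is the only eigenvalue of $A$ in $[0,c]$ for $\mu<\mu_1$, while $\sigma_2=c$ for $\mu=\mu_1$ and $\sigma_2<c$ for $\mu>\mu_1$.*

*Proof.* Put $d=1-c/2$. The quadratic form of $A-c$ is
$$
\mathfrak q_c(\psi)=\int_0^\infty\big(\psi'^2+(d^2-2+2\phi)\psi^2\big)dy-d\,\psi(0)^2 .
$$
Let $\lambda(c)$ be its second min–max value relative to the norm of $L^2(0,\infty)$. The three cases in the statement correspond to $\lambda>0$, $\lambda=0$ and $\lambda<0$. The function $\lambda$ is continuous.

*Small speeds.* For $h=e^{-cy/2}\sqrt{\phi\phi'}$, equation (2) gives
$$
\frac{-h''+Vh}h=\frac\phi2+\frac14\Big(\frac{\phi'}\phi+\frac{\phi(1-\phi)}{\phi'}-c\Big)^2\ge\frac{1-r^2}2+\Big(r-\frac c2\Big)_+^2\ge\frac12-\frac{c^2}4,
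$$
where $r=\sqrt{1-\phi}$. We have $\int\psi'^2\ge-\int(h''/h)\psi^2$ for $\psi\in C_c^\infty(0,\infty)$. Therefore $\mathfrak q_c(\psi)\ge(\frac12-\frac{c^2}4-c)\int\psi^2$ whenever $\psi(0)=0$. Thus $\lambda(c)>0$ for $c<\sqrt6-2$.

Multiplying (2) by $\phi'$ and integrating gives $\phi'(0)^2<1/3$. Hence $c<\mu/\sqrt3$, and this range of speeds includes all $\mu\le3/4$.

*Large speeds.* Since $\phi''(0)>0$, the maximum of $\phi'$ is interior, and there $c\phi'=\phi(1-\phi)$. So $\phi'\le1/(4c)$. For $c\ge3/2$, the potential in $\mathfrak q_c$ is then at most $\frac1{16}-2+\frac y3$. Take $\cos(\pi y/3)$ on $[0,\frac32]$ and $\sin(\frac\pi4(y-\frac32))$ on $[\frac32,\frac{11}2]$, both extended by zero. Their Rayleigh quotients are at most
$$\tfrac{\pi^2}9+\tfrac1{16}-2+\tfrac12<0\qquad\text{and}\qquad\tfrac{\pi^2}{16}+\tfrac1{16}-2+\tfrac76<0 .$$
Their supports do not overlap, so $\lambda(c)<0$.

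*Uniqueness of the zero.* Suppose that $\lambda(c)=0$, so that $\sqrt6-2\le c<3/2$. The normalized eigenfunction solves $\psi''=(d^2-2+2\phi)\psi$ with $\psi'(0)=-d\psi(0)$. Multiplication by $\psi'$ gives $\psi(0)^2=\int\phi'\psi^2$.

Vary $c$ in the coefficient $d$ only, keeping $\phi$ frozen. The derivative of this simple eigenvalue is
$$
-d+\tfrac12\psi(0)^2\le-1+\tfrac c2+\tfrac1{8c}<0 .
$$
Since $\phi$ decreases with $c$, restoring its dependence lowers the eigenvalue to the right of $c$ and raises it to the left. So $\lambda$ passes strictly from positive to negative values at each zero, and it has exactly one zero. ∎

### 2.2 Adjoint system

For the rest of Section 2, fix $a$ as in (8), $\gamma\in(c,\Sigma-a^2)$, $\ell_0\in\mathbb R$ and $\delta,C_0>0$. We consider, for $y>0$ and $T_0<t<T$,

$$
\begin{cases}
z_t-z_{yy}+b(t)z_y-p(y,t)z+k'r(y,t)=F+\mathbf 1_{\{y>\ell(t)\}}v,\\
z(0,t)=0,\qquad k'=\mu z_y(0,t),\\
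z(\cdot,T_0)=0,\qquad k(T_0)=0,
\end{cases}\tag{10}
$$

with coefficients satisfying

$$
|b-c|+|p-(1-2\phi)|+|r_t|+\sum_{j=0}^2|\partial_y^j(r-\phi')|\le C_0e^{-2\delta t}. \tag{11}
$$

In the variable (6), the operator in (10) differs from $A$ by an operator of norm $O(e^{-2\delta t})$ from $H^2_{-a}$ to $\mathcal H_{-a}$. For large $T_0$, maximal regularity and a Neumann series on unit time intervals show that (10) is well posed, with $w\in\mathbb E_{-a}(T_0,T)$.

The adjoint system is

$$
\begin{cases}
\zeta_t+\zeta_{yy}+b\zeta_y+p\zeta=0,\\
\dfrac1\mu\zeta_t(0,t)=\big(-r\zeta_y+(r_y-br)\zeta\big)(0,t)+\displaystyle\int_0^\infty(r_{yy}-br_y+pr-r_t)\zeta\,dy .
\end{cases}\tag{12}
$$

The boundary equation says that $\Theta=\zeta(0,t)/\mu+\int r\zeta\,dy$ is constant in time. Integration by parts therefore gives

$$
\int_0^\infty z(T)\zeta(T)\,dy+k(T)\Theta=\iint\big(F+\mathbf 1_{\{y>\ell(t)\}}v\big)\zeta\,dy\,dt. \tag{13}
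$$

Put $\psi=e^{cy/2}\zeta$. When $(b,p,r)=(c,1-2\phi,\phi')$, system (12) is $\psi'=A\psi$. So for large $T_0$, the same perturbation argument solves (12) backwards in $\mathbb E_a(T_0,T)$ for every $\psi(T)\in H^1_a$. Moreover,

$$
\begin{aligned}
|\psi_t+\psi_{yy}-V\psi|&\le e^{-\delta t}(|\psi|+|\psi_y|),\\
\big|\psi_t+c\psi_y-\tfrac{c^2}2\psi\big|(0,t)&\le e^{-\delta t}\big(|\psi(0,t)|+|\psi_y(0,t)|+\|\psi(t)\|_{L^2}\big).
\end{aligned}\tag{14}
$$

Let $\mathcal S_T$ be the set of all $\psi\in\mathbb E_a(T_0,T)$ that satisfy (14), and define the observation by
$$
\mathcal O(\psi)^2=\int_{T_0}^T\int_{\ell(t)}^\infty e^{2ay-2\gamma t}\psi^2\,dy\,dt .
$$
For $\psi\in\mathcal S_T$ we have $\|\psi'-A\psi\|_a\le Ce^{-\delta t}\|\psi\|_{H^2_a}$. Multiply $\psi$ by a time cutoff, apply maximal regularity backwards in time, and absorb this term. For large $T_0$ we obtain

$$
\|\psi\|_{\mathbb E_a(t,t+1)}\le C\|\psi\|_{L^2(t+1,t+2;\mathcal H_a)},\qquad T_0\le t\le T-2. \tag{15}
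$$

We fix such a $T_0$, with $T_0\ge4$ and $\ell(T_0)\ge3$.

### 2.3 Null controllability of system (10)

We first prove observability with a crude exponential constant. We use a Carleman estimate of Fursikov–Imanuvilov type [14]; see [2, 16] for nonlocal and dynamic boundary conditions. The weight is adapted to a space–time box of large size.

**Lemma 3.** *There is $K$ such that $\|\psi\|_{L^2(R,R+1;\mathcal H_a)}\le e^{KR}\mathcal O(\psi)$ whenever $T_0\le R\le T/2$ and $\psi\in\mathcal S_T$.*

*Proof.* Constants are independent of $R$, $T$ and the parameter $\tau\ge1$. Put $Y=\ell(2R)$. On $(0,Y+2)\times(R,2R)$, define
$$
\theta=\frac{R^2}{(t-R)(2R-t)},\qquad \omega=2y-\log(1+y)+\frac{y^2}{2R},\qquad \alpha=\tau\theta(t)\big(\omega(y)-\omega(Y+3)\big).
$$
Then $\omega''=(1+y)^{-2}+1/R$. Since $Y\le CR$,
$$
\alpha\le-\tau\theta,\qquad \tau\theta\le\alpha_y\le C\tau\theta,\qquad |\alpha_t|\le C\tau\theta^2,
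$$
$$
|\alpha_{yt}|\le C\tau\theta^2\omega'',\qquad |\alpha_{tt}|\le C\tau\theta^3\omega'',\qquad |\alpha_{yyy}|+|\alpha_{yyyy}|\le C\tau\theta\omega''.
$$

Let $\tilde\psi=e^{-\Sigma t}\psi$ and $g=e^\alpha\eta(y-Y-2)\tilde\psi$. Write $e^\alpha(\partial_t+\partial_y^2)e^{-\alpha}=P_1+P_2$, where
$$P_1=\partial_y^2+\alpha_y^2-\alpha_t,\qquad P_2=\partial_t-2\alpha_y\partial_y-\alpha_{yy}.$$
Since $(1-\phi)^2+e^{-2\delta R}\le C\omega''$, the first inequality of (14) gives
$$
|P_1g+P_2g|^2\le C\omega''(\tau^2\theta^2g^2+g_y^2)+C\mathbf 1_{\{Y+1<y<Y+2\}}e^{2\alpha}(\tilde\psi^2+\tilde\psi_y^2).
$$
Integration by parts, justified by density, yields

$$
\begin{aligned}
\iint P_1g\,P_2g={}&\iint\Big[2\alpha_{yy}g_y^2+\big(2\alpha_y^2\alpha_{yy}-2\alpha_y\alpha_{yt}+\tfrac12\alpha_{tt}-\tfrac12\alpha_{yyyy}\big)g^2\Big]\\
&+\int\Big[\alpha_yg_y^2+\big(\alpha_y^3-\alpha_y\alpha_t-\tfrac12\alpha_{yyy}\big)g^2+\alpha_{yy}gg_y-g_yg_t\Big]_{y=0}dt .
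\end{aligned}\tag{16}
$$

For large $\tau$, the interior integrand is at least $\omega''(\tau\theta g_y^2+\tau^3\theta^3g^2)$. At $y=0$, the second inequality of (14) gives
$$|g_t|\le C\big(|g_y|+\tau\theta^2|g|+e^{-\delta R}e^{\alpha}\|\tilde\psi\|_{L^2}\big).$$
So for large $\tau$ the boundary integrand is at least
$$\tfrac12\big(\tau\theta g_y^2+\tau^3\theta^3g^2\big)-Ce^{-2\delta R}e^{2\alpha(0,t)}\|\tilde\psi\|_{L^2}^2 .$$
Because $\alpha$ is negative and increasing in $y$, the subtracted term is at most $C\int\omega''g^2\,dy+C\int_{y>Y}\tilde\psi^2dy$.

Now use $2P_1gP_2g\le|P_1g+P_2g|^2$ and fix $\tau$ large. Since $e^{2\alpha}\le\theta^{-2}$, we get
$$
\frac1R\iint g^2+\int g(0,t)^2dt\le C\iint_{\{y>Y\}}\tilde\psi^2+C\iint_{\{Y+1<y<Y+2\}}\theta^{-2}\tilde\psi_y^2 .
$$
The last integral is at most $C\iint_{\{Y<y<Y+3\}}\tilde\psi^2$, by the local energy estimate for the first inequality of (14).

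On $[5R/4,7R/4]$ we have $\alpha\ge-CR$. Also, $\{y>Y\}$ lies in the observation region for $t\le2R$. Hence
$$\|\psi\|_{L^2(5R/4,7R/4;\mathcal H_a)}\le e^{CR}\mathcal O(\psi).$$
Applying (15) at most $R$ times completes the proof. ∎

We need to lower the exponent $K$ to $\gamma$. The next lemma lets us cross the essential spectrum at the price of a small loss of weight. Moving the line of integration in a Laplace transform is a classical device [1]. Here the necessary continuation comes from Lemma 1(c).

**Lemma 4.** *Let $a_0<a'<a$ and $c<\Gamma<K'$. There is $C$ such that, if $\psi$ vanishes for $t\le T_0$ and $e^{-K't}\psi\in\mathbb E_a(\mathbb R)$, then*
$$
\|e^{-\Gamma t}\psi\|_{L^2(\mathbb R;\mathcal H_{a'})}\le C\|e^{-\Gamma t}(\psi'-A\psi)\|_{L^2(\mathbb R;\mathcal H_a)} .
$$

*Proof.* Put $G=\psi'-A\psi$ and assume that the right side is finite. The Laplace transform $\hat G=(\hat G_1,\hat G_2)$ is holomorphic in $\operatorname{Re}s>\Gamma$, with values in $\mathcal H_a$. For $\operatorname{Re}s>K'$ we have $(s-A)\hat\psi=\hat G$. Cover the half-plane $\operatorname{Re}s>\Gamma$ by its two open subsets
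$$D_1=\{\kappa(s)<a\},\qquad D_2=\{\kappa(s)>a'\}.$$

On $D_1$, Lemma 1(c) defines a holomorphic function $\Psi_1=(\partial_y^2-V+s)^{-1}\hat G_1$ with values in $H^2_a$. It equals $\hat\psi$ where $\operatorname{Re}s>K'$. The set $D_1$ is the intersection of a half-plane with the inside of a parabola, so it is connected, and it contains all large real numbers. By analytic continuation, $\Psi_1$ also satisfies the boundary component of $(s-A)\Psi_1=\hat G$ throughout $D_1$.

The set $D_2$ contains no eigenvalue, since such an eigenvalue would lie in $(c,\Sigma-a'^2)$. By Lemma 1(b), $\Psi_2=(s-A)^{-1}\hat G$ is holomorphic on $D_2$ with values in $\mathcal H_{a'}$. By injectivity of $s-A$, it equals $\Psi_1$ on $D_1\cap D_2$, and it equals $\hat\psi$ where $\operatorname{Re}s>K'$.

Thus $\hat\psi$ extends holomorphically to $\operatorname{Re}s>\Gamma$. We claim that $\|\hat\psi(s)\|_{a'}\le C\|\hat G(s)\|_a$ for $\Gamma<\operatorname{Re}s\le K'+1$. The part of the closed strip where $\kappa\le(a+a')/2$ is compact, so the inverse defining $\Psi_1$ is bounded there. On the remaining part, the resolvent is bounded by continuity and sectoriality. This proves the claim, and the theorems of Paley–Wiener and Plancherel give the lemma. ∎

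**Proposition 5.** *There is $C$ with the following property. For every $T_1\ge T_0$ there is $T>T_1+1$ such that*
$$
\|\psi\|_{L^2(T_1,T_1+1;\mathcal H_a)}\le Ce^{\gamma T_1}\mathcal O(\psi)\qquad\text{for all }\psi\in\mathcal S_T .
$$

*Proof.* Define
$$N(t)=\lim_{T\to\infty}\ \sup\big\{\|\psi\|_{L^2(t,t+1;\mathcal H_a)}:\ \psi\in\mathcal S_T,\ \mathcal O(\psi)\le1\big\}.$$
The supremum is nonincreasing in $T$, and $N(t)\le e^{Kt}$ by Lemma 3. Since $\mathcal S_T$ is a cone, it suffices to prove that $N(t)\le Ce^{\gamma t}$. This follows in finitely many steps from the implication
$$
N(t)=O(e^{\Gamma t})\ \Longrightarrow\ N(t)=O(e^{\Gamma_1t}),\qquad \Gamma_1=\max(\Gamma-\delta/2,\gamma).
$$

To prove the implication, choose $a'\in(a_0,a)$ with $(a-a')c<\min(\delta/2,\gamma-c)$. Then $\Gamma_2=\Gamma_1-(a-a')c$ exceeds both $c$ and $\Gamma-\delta$.

Fix $t_1\ge T_0$. Take $\psi_m\in\mathcal S_{T^{(m)}}$, with $T^{(m)}\to\infty$ and $\mathcal O(\psi_m)\le1$, whose norms in $L^2(t_1,t_1+1;\mathcal H_a)$ tend to $N(t_1)$. By (15), a subsequence converges weakly in $\mathbb E_a$ on every bounded interval. Its limit satisfies, for all $t\ge T_0$,
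$$
\|\psi\|_{\mathbb E_a(t,t+1)}\le Ce^{\Gamma t},\qquad \|\psi'-A\psi\|_{L^2(t,t+1;\mathcal H_a)}\le Ce^{(\Gamma-\delta)t},
$$
with $C$ independent of $t_1$. Apply Lemma 4, with exponent $\Gamma_2$, to $\eta(T_0-t)\psi$. It gives
$$\|\psi\|_{L^2(t_1,t_1+1;\mathcal H_{a'})}\le Ce^{\Gamma_2t_1}.$$

On the bounded region $\{y\le\ell(t),\ t_1\le t\le t_1+1\}$, the convergence is strong in $L^2$. The traces at $y=0$ also converge strongly. On this region $e^{ay}\le Ce^{(a-a')ct_1}e^{a'y}$, so it contributes at most $Ce^{\Gamma_1t_1}$ to $N(t_1)$. The region $y>\ell(t)$ contributes at most $Ce^{\gamma t_1}$, because $\mathcal O(\psi_m)\le1$. ∎

We write $\|F\|_*=\|e^{\gamma t-\beta y}F\|_{L^2((0,\infty)\times(T_0,T))}$.

**Proposition 6.** *There is $C_1$ such that, for every $T_1\ge T_0$, there is $T>T_1+1$ with the following property. For all coefficients satisfying (11), and every $F$ with $\|F\|_*<\infty$ supported in $T_1\le t\le T_1+1$, some control with $\|v\|_*\le C_1\|F\|_*$ gives*
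$$z(\cdot,T)=0,\qquad k(T)=0$$
*in (10). Moreover, every control that achieves these terminal conditions satisfies*
$$\|e^{\gamma t}w\|_{\mathbb E_{-a}(T_0,T)}\le C_1(\|F\|_*+\|v\|_*).$$

*Proof.* Take $T$ from Proposition 5. Every solution of (12) satisfies
$$
\Big|\iint F\zeta\Big|\le e^{-\gamma T_1}\|F\|_*\,\|\psi\|_{L^2(T_1,T_1+1;\mathcal H_a)}\le C\|F\|_*\,\mathcal O(\psi).
$$
By the theorems of Hahn–Banach and Riesz, there is $v$ with $\|v\|_*\le C\|F\|_*$ for which the right side of (13) vanishes for all these solutions. Thus
$$\int\big(z(T)+k(T)r(\cdot,T)\big)\zeta(T)\,dy+\frac{k(T)}\mu\,\zeta(0,T)=0$$
for all terminal data. This forces $k(T)=0$ and $z(T)=0$.

For the last assertion, extend $w$ by zero after $T$ and apply Lemma 2. The perturbation of size $O(e^{-2\delta T_0})$ is absorbed, since $T_0$ is large. ∎

## 3 Study of the nonlinear system

### 3.1 Estimates for admissible solutions

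We call a state *$\varepsilon$-close to the semi-wave* if $L_0\ge1/\varepsilon$ and $\|\varrho_0-\phi(L_0-\cdot)\|_{C^2([0,L_0])}\le\varepsilon$. By (3) and interpolation, an invasion is $\varepsilon$-close to the semi-wave at all large times.

The next lemma holds uniformly over all controls. Its barriers are of the type used in [9, 13], with an added boundary layer.

**Lemma 5.** *(a) Every admissible solution satisfies $L(t)\le ct+C$, where $C$ depends only on $\mu$ and on upper bounds for $L_0$ and $\|\varrho_0\|_\infty$.*

*(b) For every $\varepsilon>0$ there are $M,\varepsilon'>0$ such that every admissible solution issued from a state $\varepsilon'$-close to the semi-wave satisfies*
$$
|L(t)-L_0-ct|\le\varepsilon,\qquad \|U(\cdot,t)-\phi\|_{C^1([0,L_0+ct-M])}\le\varepsilon\qquad(t\ge0).
$$

*Proof.* We first bound $\varrho$ at $x=\pi$. Let $q_0=(\|\varrho_0\|_\infty-1)_+$. The function $1+q_0e^{-t}+6/x^2$ is a supersolution of Keller–Osserman type, so
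$$\varrho(\pi,t)\le1.7+q_0e^{-t}.$$
The function $\frac34\sin(x/2)$ is a subsolution on $(0,2\pi)$. Since $\varrho\ge0$, it follows that $\varrho(\pi,t)\ge\frac34$ for all $t$ if $\varrho_0\ge\frac34$ on $[0,2\pi]$.

On $x\ge\pi$, consider $\varrho^\pm=(1\pm p_\pm)\,\phi(\xi_\pm(t)-x)$, where
$$
p_\pm=qe^{-t/4}+K_\pm e^{-(x-\pi)/2},\qquad K_+=1,\quad K_-=\tfrac14,
$$
$$
\xi_\pm(t)=\xi_\pm^0+ct\pm B\int_0^tE_\pm(s)\,ds,\qquad E_\pm(t)=qe^{-t/4}+e^{-(\xi_\pm^0+ct)/2}.
$$
For the lower barrier we take $q\le1/12$ small and $\xi_-^0$ large, so that $\xi_-\ge\xi_-^0+ct-1$. In both cases $1\pm p_\pm\ge2/3$.

Dropping the subscripts, we have $p_t-p_{xx}=-p/4$ and $-p\le2p_x\le0$. Hence (2) gives
$$
\pm\big(\varrho^\pm_t-\varrho^\pm_{xx}-\varrho^\pm(1-\varrho^\pm)\big)\ge p\big(\tfrac23\phi^2-\tfrac14\phi-\phi'\big)+\tfrac23BE\phi' .
$$
The bracket on the right is nonnegative when the argument of $\phi$ exceeds some $Y=Y(\mu)$. When the argument is in $[0,Y]$, we have $p\le CE$, and $\phi'$ has a positive lower bound. So the right side is nonnegative for $B=B(\mu)$ large. The required inequality at the front is $BE\ge cp$, which also holds for large $B$.

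At $x=\pi$ we have $\varrho^-\le3/4$. We also have $\varrho^+\ge\varrho$ there if $q\ge2q_0$ and $\phi(\xi_+^0-\pi)\ge0.9$.

For (a), take $q=2\|\varrho_0\|_\infty$ and choose $\xi_+^0$ with $\phi(\xi_+^0-L_0-\pi)=0.9$. Comparison gives $L\le\xi_+$.

For (b), take $q$ small, $\xi_\pm^0=L_0\pm q$, and $\varepsilon'\le q\phi(q)/2$ small. The initial data then lie between the barriers, and comparison gives
$$
|L-L_0-ct|\le C(q+e^{-L_0/2}),\qquad |\varrho-\phi(L-x)|\le C(q+e^{-L_0/2}+e^{-x/2})\quad(x\ge\pi).
$$
By Remark 2, $L'$ is bounded. The $L^p$ estimates for (5) then give a uniform spatial $C^{1,1/2}$ bound on the region $x\ge\pi+1$. Interpolation yields the $C^1$ estimate. ∎

Given two solutions of (5) on $0\le y\le\ell(t)$, with $\ell(t)\ge3$, we measure their difference by

$$
w=e^{-cy/2}\big(Z+k\phi'\big),\qquad Z=\eta(y-\ell(t))\,(U-\bar U),\qquad k=L-\bar L. \tag{17}
$$

We write $w^\perp=w-\langle w,e_1\rangle e_1$. Since $Z(0,t)=0$,
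$$e^{-cy/2}Z=w^\perp-\frac{w^\perp(0)}{e_1(0)}\,e_1 ,$$
so $w^\perp$ controls $Z$.

**Lemma 6.** *If $\|U-\phi\|_{C^1([0,\ell(t)])}+\|\bar U-\phi\|_{C^1([0,\ell(t)])}\le m(t)\le1$, then*

$$
\|w'+Aw\|_{-a}\le C\big(m+e^{-\beta\ell}\big)\|w^\perp\|_{H^2_{-a}}+Cm\,e^{-\beta\ell}, \tag{18}
$$

*where $C$ depends only on $\mu$ and $a$.*

*Proof.* We have $k'=\mu Z_y(0,t)$, so the boundary component of $w'+Aw$ vanishes. The interior component is $e^{-cy/2}$ times
$$
(c-L')Z_y+(2\phi-U-\bar U)Z+k'(\phi'-\eta\bar U_y)+\big((L'-c)\eta'-\eta''\big)(U-\bar U)-2\eta'(U-\bar U)_y .
$$
Here $|L'-c|\le\mu m$. The first three terms give the first term of (18). The last two are $O(m)$ and are supported in $\ell-1\le y\le\ell$. ∎

**Lemma 7.** *For every invasion and every $\ell_0$, there is $\delta_0>0$ such that $U-\phi$ and $L-ct-X$, with their derivatives of order at most four, are $O(e^{-\delta_0t})$ uniformly on $0\le y\le\ell(t)$.*

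*Proof.* Apply Lemma 6 with $(\bar U,\bar L)=(\phi,ct+X)$. By (3), we can take $m(t)\to0$. Choose $\gamma\in(0,c\beta)$ below all positive eigenvalues, so that $(1-\Pi_\gamma)w=w^\perp$.

For large $t_0$, the first term of (18) can be absorbed in (9) on every bounded interval $(t_0,t_1)$. Letting $t_1\to\infty$ gives $e^{\gamma t}w^\perp\in\mathbb E_{-a}(t_0,\infty)$. Hence $|Z|\le Ce^{\beta y-\gamma t}$, which is exponentially small for $y\le\gamma t/2$.

For $\gamma t/2\le y\le\ell(t)$, both $U$ and $\phi$ are exponentially close to $1$, by Remark 2. Interpolation gives the estimates for the derivatives. Those for $L$ follow from $L'-c=\mu(U_y-\phi')(0,t)$. ∎

**Proposition 7.** *Consider two invasions and any $\ell_0$. If $a$ is close enough to $1-c/2$, one of the following holds.*

*(A) $L(t)-\bar L(t)=(B+o(1))e^{-\sigma_jt}$ for some $B\ne0$ and some eigenvalue $\sigma_j\le c$.*

*(B) The function (17) satisfies $e^{\gamma't}w\in\mathbb E_{-a}(t_0,\infty)$ for some $\gamma'>c$ and some $t_0$. In particular, $L-\bar L=O(e^{-\gamma't})$.*

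*Proof.* Let $\delta_0\le c^2/2$ be valid in Lemma 7 for both invasions. Take $a$ such that $c\beta+\delta_0>c$. For large $t$, (18) reads
$$\|w'+Aw\|_{-a}\le Ce^{-\delta_0t}\|w\|_{H^2_{-a}}+Ce^{-(c\beta+\delta_0)t}.$$
Let $\gamma_*$ be the supremum of the $\gamma$ for which $e^{\gamma t}w\in\mathbb E_{-a}(t_0,\infty)$. By Lemma 7, $\gamma_*\ge0$. If $\gamma_*>c$, then (B) holds.

Otherwise, choose a number $\gamma$, not an eigenvalue, with
$$\gamma_*<\gamma<\min(\gamma_*+\delta_0,\ c\beta+\delta_0,\ \Sigma-a^2).$$
By Lemma 2, $w-\sum_{\sigma_j<\gamma}B_je^{-\sigma_jt}e_j$ belongs to $e^{-\gamma t}\mathbb E_{-a}$. Some $B_j$ is nonzero, since $\gamma>\gamma_*$. All the eigenvalues in the sum are at most $c$, by the choice of $a_0$. Evaluating at $y=0$, where $e_j(0)\ne0$, gives (A). ∎

### 3.2 Construction of the control

*Proof of Theorem 1(i).* Take $\ell_0=\bar X+4$. The hypothesis excludes (A), so (B) holds for some $a$ and some $\gamma'>c$. Fix
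$$c<\gamma<\min(\gamma',\Sigma-a^2),\qquad 0<2\delta<\min(\delta_0,\gamma-c\beta).$$
We glue the two invasions at a late time $T_1$, and remove the error with a control that starts at the earlier time $T_0$. The times are chosen in the order $T_0$, $T_1$, $T$.

*Step 1: an approximate solution.* Put $z^0=U^0-\bar U$, $k^0=L^0-\bar L$ and $\chi(t)=\eta(t-T_1-1)$. Define
$$
L^*=\bar L+\chi k^0,\qquad U^*=\bar U+\chi z^0+\mu^{-1}\chi'k^0\,y\,\eta(y-2).
$$
This pair equals the first invasion for $t\le T_1$ and the target for $t\ge T_1+1$. It satisfies both boundary conditions in (5) exactly. The residual
$$F^*=-U^*_t+U^*_{yy}-(L^*)'U^*_y+U^*(1-U^*)$$
is supported in $T_1\le t\le T_1+1$, and there
$$F^*=-\chi'z^0+\chi(1-\chi)\big((k^0)'z^0_y+(z^0)^2\big)+O\big(|k^0|+|(k^0)'|\big).$$
Let $\eta_1=\eta(y-\ell(t)+1)$ and $F=\eta_1F^*$. By (B) and Lemma 7,

$$
\|F\|_*\le\epsilon_1:=Ce^{-(\gamma'-\gamma)T_1},\qquad |F|\le Ce^{-\delta_0T_1}. \tag{19}
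$$

*Step 2: a family of linear problems.* As in [12], we treat the nonlinear terms as coefficients and use a set-valued fixed point theorem. Let
$$\mathcal C=\{T_0\le t\le T,\ 0\le y\le\ell(t)-1\}.$$
In the Banach space of functions $\tilde z$ with $\tilde z,\tilde z_y\in C(\mathcal C)$, let $\mathcal K$ be the closed convex set defined by $|\tilde z|+|\tilde z_y|\le e^{-2\delta t}$. For $\tilde z\in\mathcal K$, consider (10) with
$$
b=(L^*)'+\mu\tilde z_y(0,t),\qquad p=1-2\phi+\eta_1(2\phi-2U^*-\tilde z),\qquad r=\phi'+\eta_1(U^*_y-\phi').
$$
By Lemma 7, (11) holds with $C_0$ independent of $T_0$, $T_1$, $T$ and $\tilde z$. Fix any sufficiently large $T_0$, and let $T=T(T_1)$ be given by Proposition 6.

Let $\Lambda(\tilde z)$ be the set of restrictions $z|_{\mathcal C}$ of solutions of (10) with $\|v\|_*\le C_1\epsilon_1$, $z(T)=0$ and $k(T)=0$. This set is convex, and it is nonempty by Proposition 6.

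*Step 3: the fixed point.* For these solutions, Proposition 6 gives $\|e^{\gamma t}w\|_{\mathbb E_{-a}}\le C\epsilon_1$, with $C$ independent of $T_1$. Therefore
$$
|z|\le C\epsilon_1e^{-(\gamma-c\beta)t}\quad(y\le\ell(t)),\qquad |k(t)|+\|k'\|_{L^4(t,t+1)}\le C\epsilon_1e^{-\gamma t}.
$$
The bound on $k'$ uses the inequality $|z_y(0)|^2\le C\|z\|_{H^1(0,1)}\|z\|_{H^2(0,1)}$.

In the region $y<\ell(t)$, the function $z$ solves a parabolic equation with bounded coefficients and source $F-k'r$. It vanishes at $y=0$ and at $t=T_0$. We apply local $W^{2,1}_4$ estimates and the Sobolev embedding on cylinders of fixed size. They bound $z$ and $z_y$, in a Hölder norm near any point $(y,t)\in\mathcal C$, by
$$C\epsilon_1e^{-(\gamma-c\beta)t}+Ce^{-\delta_0T_1}\mathbf 1_{\{|t-T_1|\le3\}} .$$
For large $T_1$, this is at most $e^{-2\delta t}$. So $\Lambda$ takes its values in a fixed compact subset of $\mathcal K$.

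The graph of $\Lambda$ is closed. Indeed, convergence in $\mathcal K$ gives uniform convergence of the coefficients, and the corresponding controls and solutions have weakly convergent subsequences. Kakutani's theorem yields $z\in\Lambda(z)$.

*Step 4: return to (1).* For this fixed point, $U=U^*+z$ and $L=L^*+k$ solve (5) on $y<\ell(t)-2$. This region contains $[0,L(t)]$. The pair equals $(U^0,L^0)$ at time $T_0$ and $(\bar U,\bar L)$ at time $T$. Moreover,
$$|U-\phi|+|U_y-\phi'|\le Ce^{-2\delta t},$$
with $C$ independent of $T_0$. Since $U(0,t)=0$, we have $U\ge\phi-Ce^{-2\delta T_0}\min(y,1)$, which is positive for $y>0$ if $T_0$ is large. Likewise $|u|=|U_y(L(t),t)|\le\varepsilon$ if $T_0$ is large. ∎

The last assertion of Theorem 1 follows. Its condition is sufficient by (i). It is necessary because a steered solution, continued by the target, is an invasion with $L=\bar L$ for large $t$.

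### 3.3 Obstructions to controllability

**Proposition 8.** *Let $\gamma\in(0,c)$ not be an eigenvalue, and choose $a$ with $c\beta>\gamma$. There are $\varepsilon',M,C>0$ with the following property. Suppose that two admissible solutions start $\varepsilon'$-close to the semi-wave and coincide from some time on. Then the function (17), with $\ell_0=\bar L_0-M-1$, satisfies*

$$
\sup_{t\ge0}e^{\gamma t}\|w(t)\|_{H^1_{-a}}\le C\Big(\|(1-\Pi_\gamma)w(0)\|_{H^1_{-a}}+e^{-\beta\bar L_0}\Big). \tag{20}
$$

*The constants do not depend on the controls or on the time at which the solutions meet.*

*Proof.* Apply Lemma 5(b) with a small $\varepsilon\le1/4$. Since the fronts eventually coincide, $|L_0-\bar L_0|\le2\varepsilon$. Hence Lemma 6 applies with $m=2\varepsilon$. After decreasing $\varepsilon'$, we also have $\ell_0\ge3$ and $e^{-\beta\ell_0}\le\varepsilon$.

The function $w$ vanishes for large $t$, so Lemma 2 gives
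$$
\|e^{\gamma t}w\|_{\mathbb E_{-a}}\le C\|(1-\Pi_\gamma)w(0)\|_{H^1_{-a}}+C\varepsilon\|e^{\gamma t}w\|_{\mathbb E_{-a}}+C\|e^{\gamma t-\beta\ell(t)}\|_{L^2(0,\infty)},
$$
with $C$ independent of $\varepsilon$. The left side is finite. We fix $\varepsilon$ so that the middle term is absorbed, and (20) follows because $\gamma<c\beta$. ∎

*Proof of Theorem 1(ii).* By Proposition 7, alternative (A) holds with $\sigma_j<c$. Choose $\gamma\in(\sigma_j,c)$, not an eigenvalue. Fix a time $t_*$ at which both invasions are $\varepsilon'$-close to the semi-wave.

Suppose that an admissible solution follows the first invasion up to $T_0>t_*$ and reaches the target afterwards. Apply (20) with initial time $t_*$, and evaluate at $y=0$ and $t=T_0$. This gives
$$|L^0(T_0)-\bar L(T_0)|\le Ce^{-\gamma T_0},$$
with $C$ independent of $T_0$. For large $T_0$, this contradicts (A). ∎

### 3.4 The attainable shifts

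**Lemma 8.** *Consider admissible solutions whose controls vanish after a common time, and whose data depend continuously on a parameter. Then their shift is continuous in the parameter, with values in $[-\infty,\infty)$.*

*Proof.* An invasion is $\varepsilon'$-close to the semi-wave at some large time $t_0$, and so are nearby solutions. By Lemma 5(b), each of them has shift within $\varepsilon$ of its value of $L(t_0)-ct_0$. This value is continuous in the parameter.

If a solution has bounded front and $t_0$ is large, nearby solutions satisfy $L(t_0)\le2$ and $\varrho(\cdot,t_0)\le1$. By Lemma 5(a), their shifts are at most $C-ct_0$. ∎

**Proposition 9.** *For every $\mu>0$ and every state, the shifts of the invasions issued from that state form a nonempty open interval $I$ that is bounded above. The limits (4) exist, and $I=(X_-,X_+)$.*

*Proof.* Lemma 5(a) shows that $I$ is bounded above.

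To see that $I$ is nonempty, prescribe a nonnegative trace with $\varrho(0,t)=1$ for $t\ge1$. Then $\varrho\le1+Ce^{-t}$, and
$$
\frac d{dt}\Big(\int_0^Lx\varrho\,dx+\frac{L^2}{2\mu}\Big)=\varrho(0,t)+\int_0^Lx\varrho(1-\varrho)\,dx .
$$
If $L$ were bounded, a bounded quantity would eventually have derivative at least $1/2$. So $L$ exceeds $\pi/2$ at some time, and switching the control off then produces an invasion.

Next, take two admissible solutions whose controls vanish after time $S$. Interpolate linearly between their traces $\varrho(0,\cdot)$ on $[0,S]$. By Lemma 8, every intermediate shift is attained. Thus $I$ is an interval, and it is unbounded below if the value $-\infty$ occurs.

To prove that $I$ is open, take an invasion and add a small constant flux on a late unit time interval. For either sign of the flux, we obtain another invasion. By the strong maximum principle and Hopf's lemma, the two densities and the two fronts are afterwards strictly ordered. At a fixed later time, the larger solution therefore dominates the smaller one advanced by some time $\tau>0$. By comparison, their shifts differ by at least $c\tau$. So $I$ has neither a largest nor a smallest element.

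Finally, take an invasion with shift $X$ whose control vanishes after $S_0$. By Lemma 8, at the price of an arbitrarily small change of $X$, we may assume that its trace is Lipschitz on $[0,S_0]$. For large $S$, this trace lies between $(\varrho_0(0)-St)_+$ and $\varrho_0(0)+St$ for all $t$. Comparison gives $X_S^-\le X\le X_S^+$. Each $X_S^\pm$ either belongs to $I$ or equals $-\infty=\inf I$. Hence $X_S^+\to\sup I$ and $X_S^-\to\inf I$. ∎

*Proof of Theorem 2.* Let $\mu_1$ be given by Proposition 4.

(i) If the state can be steered to the target, then $\bar X\in I$. Conversely, suppose that $\bar X\in I$, and take an invasion issued from the state with this shift. For $\mu<\mu_1$, alternative (A) is possible only with $\sigma_j=0$, which means that the shifts differ. So (B) holds, and Theorem 1(i) applies.

(ii) Now $\sigma_2<c$. Choose $\gamma\in(\sigma_2,c)$, not an eigenvalue, and take the constants of Proposition 8. The function $e_2-\frac{e_2(0)}{e_1(0)}e_1$ vanishes at $0$. So for any $\nu>0$ there is $h\in C_c^\infty(0,\infty)$ such that $e^{-cy/2}h$ is within $\nu$ of it in $H^1_{-a}$. For $\epsilon>0$, $R>0$ and $|k_0|\le1$, consider
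$$
\bar L_0=R,\quad \bar\varrho_0(x)=\phi(R-x),\qquad\qquad L_0=R+k_0,\quad \varrho_0(x)=(\phi+\epsilon h)(L_0-x).
$$
For small $\epsilon$ and large $R$, these are states $\varepsilon'$-close to the semi-wave. The target is the uncontrolled solution issued from $(\bar\varrho_0,\bar L_0)$.

By Lemma 5(b), the uncontrolled shifts satisfy $|\bar X-R|\le1/4$ and $|X-R-k_0|\le1/4$. By Lemma 8, some $k_0$ gives $X=\bar X$. For this state, $X_-<\bar X<X_+$ by Proposition 9.

Suppose that this state can be steered to the target. For large $R$ we have $w(0)=e^{-cy/2}(\epsilon h+k_0\phi')$. Hence
$$|\langle w(0),e_2\rangle|\ge\epsilon(1-C\nu),\qquad \|(1-\Pi_\gamma)w(0)\|_{H^1_{-a}}\le C\epsilon\nu .$$
Estimate (20) at $t=0$ gives $\epsilon\le C(\epsilon\nu+e^{-\beta R})$, with $C$ independent of $\nu$, $\epsilon$ and $R$. This is false if we first choose $\nu$ small, then $\epsilon$ small, and then $R$ large. ∎

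*Proof of Corollary 3.* By Proposition 9, some invasion is issued from the given state. Moving the origin of time forward by $\tau$ increases the shift of an invasion by $c\tau$. We can therefore choose new origins for this invasion and for the target, after their controls have been switched off, so that their shifts agree. Theorem 2(i) then applies. ∎

## 4 Conclusion

Under the positivity constraint, exact controllability of the Fisher–Stefan system to an invasion is equivalent to tracking its front with error $o(e^{-ct})$ by a control of finite duration. Below the threshold $\mu_1$, it is enough to match the asymptotic position of the front. Above $\mu_1$, a second mode attached to the front decays more slowly than the influence of the boundary, and matching this position no longer suffices.

We have not decided whether the scalar criterion holds at $\mu=\mu_1$. The control time in Proposition 5 comes from a compactness argument and is not quantified. The obstructions are proved for nonnegative densities only. Targets with a bounded front, or with a control that is never switched off, are not covered.
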